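# An Exponential Gap between Linear Summation and Shunting Inhibition in Spiking Networks with Unreliable Synapses or Few Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass (1996) showed that noisy spiking neurons can simulate AND/OR/NOT circuits in real time, and threshold circuits if they may also use shunting inhibition. We prove that this difference is inherent in two settings. In both, a network has to be correct for *every* noise process that respects given bounds.

In the first setting synapses fail independently, with unknown constant probabilities between 0 and an arbitrarily small fixed $\delta>0$. Networks of linearly summing neurons with polynomial size and weights then compute in constant time exactly the class $AC^0$, whatever the delays and the shapes of the postsynaptic potentials. With shunting inhibition they compute exactly $TC^0$. Without it, parity and majority need exponential size or exponential weights for constant time.

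In the second setting the synapses are perfect and the weights are arbitrary reals. The same two classes arise if there are only polylogarithmically many distinct delays, and if EPSP's and IPSP's are piecewise exponential with different time constants.

For such shapes we also obtain a tight tradeoff, provided that the neurons have no firing failures, their refractory period is not too short, and synaptic failure probabilities may drift in time. With polynomial size and weights and $D\ge\log n$ distinct delays, linear summation needs time $\Theta(\log n/\log\kappa)$ for parity, where $\kappa=\min(D,1/\delta,n)+\log n$.

## 1 Introduction

A network consists of finitely many *neurons* and *synapses*, and it may be recurrent. A synapse $e$ from $u$ to $v$ has a *weight* $w_e\ge0$ and a *delay* $\Delta_e$. If $e$ is excitatory and transmits a spike that $u$ fired at time $s$, it adds $w_e\,\varepsilon^E(t-s-\Delta_e)$ to the *potential* $P_v(t)$. If $e$ is inhibitory, it subtracts $w_e\,\varepsilon^I(t-s-\Delta_e)$. The potential also contains a constant background term $b_v$. We put $X_v(t)=P_v(t)-\theta$, where $\theta$ is the threshold, except that $X_v(t)=-\infty$ in the refractory period $(s,s+\tau_{ref}]$ after a spike of $v$ at time $s$. We call such neurons *point neurons*.

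A neuron with *shunting inhibition* has in addition any number of *branches*, each of which adds a nonnegative constant to $P_v$. A spike that is transmitted by a shunting synapse on a branch cancels this constant for a time $\tau_{sh}$ after its arrival. This is the way in which shunting is used in (Maass, 1996).

The designer chooses the wiring, the weights, the delays and the background terms. We assume the following.

1) The functions $\varepsilon^E,\varepsilon^I$ are continuous and nonnegative, vanish outside $(0,\Lambda)$, and are at least $\rho$ on $[R/6,R]$. All delays are at least $d_0$.

2) A neuron does not fire while $X_v<0$. If $X_v\ge1$ holds on a closed interval of length $h$ (up to the next firing of $v$), then $v$ fires in this interval with probability at least $\lambda$. Here $h\le R/6$ and $\lambda\le1$. Otherwise the firing mechanism is unknown. It may differ between neurons, and it may depend on the time, on the neuron's own past potential, and on private random bits.

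3) Transmissions of spikes at synapses fail independently, with unknown probabilities in $[0,\delta]$ that are fixed before the computation starts. These probabilities are *constant* if they depend only on the synapse, and *drifting* if they may also depend on the time. We assume $\delta\le\delta_0<1$.

The shapes and the positive numbers $\theta,\tau_{ref},\tau_{sh},\Lambda,\rho,R,d_0,h,\lambda,\delta_0$ are fixed, and implicit constants may depend on them.

Assumption 2) is the instance of the "weak assumptions" of (Maass, 1996) with $L(\Delta,\ell)=\lambda\cdot[\Delta\ge1,\ \ell\ge h]$ and $\mathcal U(\Delta,\ell)=[\Delta\ge0]$. Synaptic failures are admitted there as well. Our lower bounds hold even for $\lambda=1$, and hence also for every smaller $L$ and larger $\mathcal U$. Unlike that article we require a minimal delay, and we allow parallel synapses and delays at shunting synapses.

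Each *input neuron* is labelled by $x_i$, $\neg x_i$ or 1. It fires once, at time 0, if its label is true, and otherwise never. All other activity starts after time 0. A network *computes* $f:\{0,1\}^n\to\{0,1\}$ *in time* $T\ge1$ if the following holds with probability at least $2/3$, for every $x$ and all noise that 2) and 3) allow: some neuron of a designated output pool fires by time $T$ if and only if $f(x)=1$. We write

- $S\ge\max(n,4)$ for a bound on the *size*, i.e. the number of neurons, branches and synapses,
- $W\ge2$ for a bound on the absolute values of all weights and constant terms,
- $D$ for the number of distinct delays.

A *$k$-circuit* consists of NOT gates, AND and OR gates of any fan-in, and *counting gates* $[y_1+\dots+y_l\ge q]$ with $l\le k$. For $k(n)\ge\log n$ let $\mathcal C(k)$ be the class of functions that have $k(n)$-circuits of constant depth and polynomial size. All classes are nonuniform. We use three known facts.

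**(F1)** Iterated addition, multiplication, comparison, and threshold functions with arbitrary real weights are in $TC^0=\mathcal C(n)$ (Muroga, 1971; Chandra et al., 1984).

**(F2)** $AC^0$ circuits can distinguish strings with at least $3/4$ ones from strings with at most $1/4$ ones (Ajtai, 1983; Ajtai, Ben-Or, 1984).

**(F3)** AND/OR/NOT circuits of depth $d$ for parity have size $2^{\Omega(n^{1/d})}$, with an absolute implicit constant (Håstad, 1986).

By (F1), counting gates of fan-in $k$ can add $k^{O(1)}$ bits along a tree of constant depth. Hence $\mathcal C(k^{O(1)})=\mathcal C(k)$. Disjunctive normal forms show that $\mathcal C(\log n)=AC^0$.

The constructions of (Maass, 1996) come without lower bounds, so they leave open whether shunting inhibition is more than a convenience. Without noise one expects no large gain, since a neuron with nonlinear branches resembles a two-layer network of point neurons (Poirazi et al., 2003).

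The closest earlier results concern threshold circuits. Unreliable and imprecise threshold gates were studied in (Hajnal et al., 1993). Reischuk (2000) showed that faults with exactly known probabilities can be compensated in constant depth. He also showed that with unknown probabilities, circuits of constant depth compute only a tiny class of functions. His faults may turn a 0 into a 1, whereas a failing synapse only loses spikes. This leaves gates of unbounded fan-in useful, and leads to $AC^0$. That unusually *reliable* components can harm a computation was observed by Unger (2010), and it plays a role in section 2. Programmable delays were compared with weights in terms of VC-dimension in (Maass, Schmitt, 1999).

## 2 Simulation of Networks with Unreliable Synapses by Boolean Circuits

**Theorem 1:** *Let $\delta>0$, and let $k=\delta^{-1}T\log(SW)$.*

*(a) If a network of point neurons computes $f$ in time $T$ under constant failure probabilities, then $f$ has a $k^{O(T^2)}$-circuit of depth $O(T)$ and size $S^{O(1)}k^{O(T^2)}$.*

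*(b) If it does so under drifting failure probabilities, then $k^{O(T^2)}$ can be replaced by $k^{O(1)}$ in both places.*

We need a form of the approximate counting of (Stockmeyer, 1983) and (Ajtai, Ben-Or, 1984).

**Lemma 2:** *For integers $N,m\ge1$ there is an $O(m^2)$-circuit of constant depth and size $(2Nm)^{O(1)}$ that, given $N$ bits of which $c$ are ones, outputs in binary an integer $z$ with $\frac m{m+1}c\le z\le c$. In particular $z=c$ if $c\le m$, and $z\ge m$ if $c\ge m$.*

**Proof:** For $1\le z\le N$ we build a test that accepts if $c\le z$ and rejects if $c\ge(1+1/m)z$. Take the NOR of a random set that contains each variable with probability $1/(2z)$. It equals 1 with probability $(1-1/(2z))^c$, and this differs by at least $1/(8m)$ between the two cases. Thus a counting gate on $O(m^2)$ independent NOR's errs with probability at most $1/10$.

By Hoeffding's inequality and a union bound over all inputs, we can fix $O(N)$ copies of this circuit so that at least $3/4$ of them are right on every input that falls under one of the two cases. Now (F2) gives the test. For $z=0$ we use the NOR of all variables. The output is the least $z$ whose test accepts. ∎

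**Proof of Theorem 1:** On input $x$ the circuit computes a *plan* that prescribes all spikes. We then choose admissible noise, depending on $x$, under which the network follows the plan with probability at least $9/10$. The network is correct under this noise with probability at least $2/3$, so the output of the plan is $f(x)$. The circuit can only estimate the potentials. Hence the noise has to be chosen so that all decisions based on these estimates come out right simultaneously.

We may assume that $\delta$ is a power of 2. Let $t_j=jh$ and $J=\lfloor T/h\rfloor$. Every non-input neuron $v$ uses the following deterministic mechanism, which satisfies 2): it fires only at the times $t_1,t_2,\dots$, and it fires at $t_j$ if and only if $X_v(t_j)\ge a_v$. The constant $a_v\in[0,1]$ is chosen below. The case $J=0$ is then trivial, so let $J\ge1$. The plan consists of signs $\xi_{v,j}=\pm1$ for $1\le j\le J$, where $+1$ means that $v$ fires at $t_j$. For $j>J$ we put $\xi_{v,j}=0$.

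*Units.* A *unit* is an object to which we may assign a failure probability.

- In case (a) a unit is a synapse. Its *birth* is $\beta=0$, and we put $K=J$.
- In case (b) a unit is a synapse $e$ together with a time $t_i$, $0\le i\le J$, and it carries only the spike fired at $t_i$. Its birth is $\beta=\lfloor(t_i+\Delta_e)/h\rfloor$, and we put $K=\lceil\Lambda/h\rceil$.

There are at most $N=S(J+1)$ units. A unit can affect the potential of its target at $t_j$ only if its *age* $r=j-\beta$ lies in $\{1,\dots,K\}$.

The *sign* $s_e$ of a unit $e$ is $+1$ if it is excitatory and $-1$ otherwise. Its *load* $\ell_e$ at step $j$ is the absolute value of its contribution at $t_j$ if the plan is followed and nothing fails. The load depends on only $O(1)$ input bits or bits of the plan, all from before $t_j$.

Let $\omega$ be the largest power of 2 with $\omega\le4^{-J}/(5N)$. The integers $\lfloor\ell_e/\omega\rfloor$ have at most $B=O(k)$ bits. We set
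$$\gamma=\frac{\delta\,4^{-K}}5,\qquad m_r=\big\lceil2\gamma^{-2}\ln(20KN)\big\rceil\cdot\lceil8B/\gamma\rceil^{K-r}\quad(0\le r\le K).$$
Then $m_0=k^{O(K^2)}$. For a unit $e$ with target $v$ and birth $\beta$, and for a neuron $v$, define
$$p_e^{(r)}=\delta\Big(\frac12-s_e\sum_{i=1}^r\xi_{v,\beta+i}\,4^{-i}\Big)\in[0,\delta],\qquad a_v^{(j)}=\frac12-\sum_{i=1}^j\xi_{v,i}\,4^{-i}\in[0,1].$$

*The plan.* Along with the plan we maintain a growing set of *protected* units, which is initially empty. Consider step $j$ at neuron $v$, and the units with target $v$ and age in $\{1,\dots,K\}$.

We divide those that are unprotected and have $\ell_e\ge\omega$ into *classes*, according to birth, sign, and the bit length of $\lfloor\ell_e/\omega\rfloor$. The loads within a class differ by a factor of at most 2. A class of age $r$ is *crowded* if it has at least $m_r$ members. The members of all other classes now become protected.

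Let $Z$ be the total load of the crowded classes, and let
$$Y=b_v-\theta-a_v^{(j-1)}+\sum_{e\text{ protected}}s_e\ell_e+\sum_{e\text{ in a crowded class}}s_e\big(1-p_e^{(r_e-1)}\big)\ell_e ,$$
where $r_e$ is the age of $e$. These numbers depend only on earlier steps of the plan. The circuit computes an estimate $\hat Y$ with
$$|\hat Y-Y|\le\gamma Z+2N\omega.\tag{1}$$
It sets $\xi_{v,j}=+1$ if and only if $\hat Y\ge0$ and $v$ is not refractory according to the plan.

Call the units with a common target and birth a *cohort*. A cohort has at most $2B$ classes at each step. Hence for $0\le r\le K$ the number of its units that become protected at an age greater than $r$ is at most
$$2B\sum_{r'>r}m_{r'}\le\gamma m_r/2.\tag{2}$$
In particular a cohort never has more than $m_0$ protected units.

*The circuit.* We obtain the bits of $\lfloor\ell_e/\omega\rfloor$ by table lookup. Lemma 2 with $m=m_0$ decides exactly which classes are crowded.

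Next we apply this lemma twice for each cohort, sign and bit position: to the protected units that have this bit set, and to the members of crowded classes that have it set. Counts of the first kind are exact. Counts of the second kind have relative error at most $1/m_0\le\gamma$. Rounding the loads and $b_v-\theta$ to multiples of $\omega$ costs at most $2N\omega$.

An estimate that satisfies (1) is therefore obtained from these counts by arithmetic on $k^{O(1)}$ bits, to which (F1) applies. Each step takes constant depth, and the size and fan-in are as claimed. A final OR reads the output.

*The noise.* Once the plan for $x$ is complete, we put $a_v=a_v^{(J)}$. A unit gets failure probability 0 if it is ever protected, and $p_e^{(K)}$ otherwise. In case (a) these probabilities are constant. We toss the coins for all planned transmissions in advance.

At a given step the members of a crowded class contribute independent amounts of absolute value at most $\ell_e$. By Hoeffding's inequality, their sum deviates from its mean by more than $\gamma$ times their total load with probability at most $2\exp(-\gamma^2m_K/2)\le1/(10KN)$. There are at most $KN$ crowded classes over all neurons and steps. So with probability at least $9/10$ no such deviation occurs. We show by induction on $j$ that the network then follows the plan.

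A refractory neuron does so trivially, so let $v$ be non-refractory at $t_j$. Let $Y^*$ be the expression $Y$ with $a_v^{(J)}$ and $p_e^{(K)}$ in place of $a_v^{(j-1)}$ and $p_e^{(r_e-1)}$. In each of the resulting differences the term with $\xi_{v,j}$ comes first, and $\sum_{i>r}4^{-i}=\frac13 4^{-r}$. Therefore
$$\xi_{v,j}\,(Y^*-Y)\ \ge\ \tfrac23\,\delta\,4^{-K}Z+\tfrac23\,4^{-J}\ >\ 3\gamma Z+3N\omega.\tag{3}$$

The actual value $X_v(t_j)-a_v$ differs from $Y^*$ for three reasons.

- Unprotected units with load below $\omega$ were ignored. They contribute at most $N\omega$.
- Some members of crowded classes become protected later, and so have failure probability 0. By (2) they carry at most a fraction $\gamma$ of the load of their class. This changes the mean by at most $\gamma Z$.
- The random deviation from the mean is at most $\gamma Z$.

Together with (1) and (3) this gives
$$\xi_{v,j}\,\big(X_v(t_j)-a_v-\hat Y\big)>0 .$$
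If $\xi_{v,j}=+1$, then $\hat Y\ge0$, and $v$ fires. If $\xi_{v,j}=-1$, then $\hat Y<0$, and $v$ does not fire. ∎

**Corollary 3:** *Let $\delta>0$ and $k$ be as in Theorem 1. A network of point neurons that computes parity or majority satisfies $T^3\log k=\Omega(\log n)$ under constant failure probabilities, and $T\log k=\Omega(\log n)$ under drifting ones. For fixed $T$ and $\delta$ one has in either case $SW\ge2^{n^{\Omega(1)}}$.*

**Proof:** Replace each counting gate by a disjunctive normal form. The depth remains $O(T)$, and the logarithm of the size becomes $k^{O(T^2)}$, respectively $k^{O(1)}$. Now apply (F3). Parity reduces to majority in constant depth and polynomial size. ∎

## 3 Simulation of Networks with Perfect Synapses and Few Delays

Assume now that no synapse ever fails. Even then a neuron is obliged to fire only if its potential stays high for a whole interval. To compare two large sums exactly, a network must therefore keep excitation and inhibition balanced throughout such an interval. For realistic shapes this takes many different delays.

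We say that $\varepsilon^E$ and $\varepsilon^I$ have *different time constants* if each consists of finitely many pieces of the form $\sum_iq_i(x)e^{\mu_ix}$, with polynomials $q_i$ and real $\mu_i\ne0$, and no exponent $\mu_i$ occurs in both functions. Examples are the usual alpha functions $xe^{-x/\tau}$ for two different values of $\tau$, cut off in the form $\min\{x,\,c(\Lambda-x)\}\,e^{-x/\tau}$ on $[0,\Lambda]$.

**Theorem 4:** *Let $\varepsilon^E$ and $\varepsilon^I$ have different time constants, and let $\delta\ge0$. Assume that a network of point neurons with arbitrary real weights and $D$ distinct delays computes $f$ in time $T$, and let $k=DT\log S$. Then $f$ has a $k^{O(1)}$-circuit of depth $O(T)$ and size $(Sk)^{O(1)}$.*

**Proof:** *A sign test.* Let $c_0,\dots,c_N$ be reals, let $\gamma\le1$ be a power of 2, and let $y_0=1,y_1,\dots,y_N$ be bits. Write $E$ for the sum of the positive terms $c_iy_i$, write $I$ for the sum of the absolute values of the negative ones, and let $M=E+I$. We claim that some $(\gamma^{-1}\log 4N)^{O(1)}$-circuit of constant depth and size $(2N/\gamma)^{O(1)}$ rejects if $E<I$ and accepts if $E-I>\gamma M$.

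The circuit finds an index with $y_i=1$ for which $|c_i|$ takes its largest value $c^*$, and it uses a separate subcircuit for each possible index. If $c^*=0$ it rejects. Otherwise the subcircuit rounds all $|c_i|\le c^*$ down to multiples of $\gamma c^*/(16(N+1))$, and applies Lemma 2 with $m=16/\gamma$ to each sign and bit position. By (F1) this yields $\hat E\le E$ and $\hat I\le I$ with total error at most $\gamma M/8$. It accepts if and only if $\hat E-\hat I>\frac\gamma2(\hat E+\hat I)$. This proves the claim.

*No lasting balance.* Let $\mathcal E$ and $\mathcal I$ be the spaces spanned by the functions $x^ae^{\mu x}$, where $\mu$ is an exponent of $\varepsilon^E$, respectively $\varepsilon^I$, and $a$ is at most the largest degree that occurs. Both are invariant under translation. The sum $\mathcal E\oplus\mathcal I\oplus\mathbf R$ is direct. It is the solution space of a linear differential equation with constant coefficients, whose order $\nu$ equals its dimension. For $F=F_E-F_I+a$ in this space we use the norm $\|F\|=\max_{[0,1]}|F_E|+\max_{[0,1]}|F_I|+|a|$.

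Consider the linear map that sends $F$ to its difference quotients of orders $0,\dots,\nu-1$ at 0, with step $\eta$. As $\eta\to0$ it converges to the invertible map $F\mapsto(F(0),\dots,F^{(\nu-1)}(0))$. Hence there are $c>0$ and $0<\eta_0\le1/\nu$ such that $\max_{0\le i<\nu}|F(i\eta)|\ge c\,\eta^{\nu-1}\|F\|$ for all $0<\eta\le\eta_0$. By translation, any $\nu$ consecutive points with spacing $\eta$ include a point $t$ with
$$|F(t)|\ \ge\ c\,\eta^{\nu-1}\big(|F_E(t)|+|F_I(t)|+|a|\big).\tag{4}$$

*Test times.* We cover $[0,T]$ by consecutive *slots* of length $h/3$, and choose $\nu$ *test times* in each slot in turn. Call $s+\Delta+\zeta$ a *kink* if $s$ is 0 or a test time of an earlier slot, $\Delta$ is a delay of the network, and $\zeta$ is an endpoint of a piece of $\varepsilon^E$ or $\varepsilon^I$.

There are $O(DT)$ kinks. So the slot contains an open interval of length $\Omega(1/(DT))$ without kinks. We place the test times in this interval with spacing $\eta=\Theta(1/(DT))$, where $\eta\le\eta_0$ and $\nu\eta<d_0$. They do not depend on the input.

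Suppose that all spikes occur at time 0 or at test times. Spikes at the test times of a slot arrive only after its last test time. Hence between the first and the last test time of the slot we have $P_v-\theta=F_E-F_I+a$. Here $F_E\in\mathcal E$ is the total excitation, $F_I\in\mathcal I$ is the total inhibition, and $a=b_v-\theta$.

*The plan.* Let $\gamma\le1$ be the largest power of 2 below $c\,\eta^{\nu-1}$. At a test time, $P_v-\theta$ is an affine function of the earlier spikes, with one term for each of $O(ST)$ pairs of a synapse and a firing time. We apply the sign test to it, so that $M=F_E+F_I+|a|$. The plan lets $v$ fire if the test accepts and $v$ is not refractory. There are $O(T)$ test times, so a circuit of the claimed kind computes the plan.

*The noise.* For a given $x$ we let no synapse fail, and we give $v$ the following mechanism. It fires at each planned time at which $X_v\ge0$. It also fires at every time $t\ge h$ such that $X_v\ge1$ on $(t-h,t]$. This satisfies 2).

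Suppose that the network first departs from the plan at a time $t\le T$. No planned spike is omitted at $t$, since the test accepts only if $P_v\ge\theta$. So some neuron $v$ has $X_v\ge1$ on $(t-h,t]$. The interior of this interval contains a whole slot. By (4), at one of the test times of this slot we have $X_v>\gamma M$. The plan lets $v$ fire there, and $v$ is refractory immediately afterwards. This contradicts $X_v\ge1$.

Hence the network follows the plan, and the output of the plan is $f(x)$. ∎

The proof of Corollary 3 now yields:

**Corollary 5:** *Under the assumptions of Theorem 4, parity and majority require $T\log(DT\log S)=\Omega(\log n)$. For fixed $T$ they require $n^{\Omega(1)}$ distinct delays or size $2^{n^{\Omega(1)}}$.*

## 4 Matching Simulations with and without Shunting Inhibition

Parts (a) and (b) of the next theorem are versions of the constructions in (Maass, 1996). We include their proofs because we need bounds on the size, the weights and the number of delays.

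**Theorem 6:** *Let $f$ have a $k$-circuit of depth $d$ and size $s\ge n$. Then $f$ is computed in time $O(d)$, under drifting failure probabilities and with size and weights $s^{O(1)}$,*

*(a) by point neurons with $O(d)$ distinct delays, if the circuit has no counting gates;*

*(b) by neurons with shunting inhibition and $O(d)$ distinct delays, for any $k$;*

*(c) by point neurons with $O(k+d)$ distinct delays, if $\lambda=1$, $\tau_{ref}\ge R/2$, $\varepsilon^E$ is Lipschitz, and $\delta\le c/k$ for a suitable constant $c>0$.*

**Proof:** We may assume that $k\le s$, that wires join consecutive layers, and that each layer consists only of NOR gates or only of counting gates with $q\ge1$. A pool of neurons *represents* a bit at time $t$ if it fires only in $[t,t+\Lambda]$, and at least one of its neurons fires exactly when the bit is 1. The input neurons represent the literals at time 0. An input neuron with label 1 serves as a clock.

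Let $M$ be a large constant multiple of $s^2$. Pools have $M$ neurons in cases (a) and (b), and one neuron in case (c). A *bundle* consists of $M$ parallel synapses with equal weights and delays. We assume that every bundle transmits every spike at least once, and in case (c) that it loses at most a fraction $2c/k$ of the $M$ copies. We also assume that a pool fires whenever 2) gives each of its neurons probability at least $\lambda$ to do so. These are $s^{O(1)}$ events, and each fails with probability $\exp(-\Omega(M/k))$. So all of them hold with probability at least $2/3$.

*Combs.* Let $I,I'$ be intervals of bounded length with $\min I'-\max I\ge d_0+R$. A *comb* from $I$ to $I'$ consists of $O(1)$ bundles whose delays run from $\min I'-\max I-R$ to $\max I'-\min I$ in steps of $\min(R,\tau_{sh})/2$.

Through an inhibitory comb of weight $w$, a spike anywhere in $I$ lowers the potential by at least $w\rho$ throughout $I'$. Through a shunting comb it cancels the branch throughout $I'$. If $I'$ has length $\Lambda$, then spikes at distance more than $2\Lambda$ from $I$ have no effect during $I'$ through an inhibitory comb.

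*NOR gates.* Let the input pools signal a 1 by a spike in $I$, and let $t'=\max I+d_0+R$. Each neuron $v$ of the output pool has $b_v=\theta-1$. It receives from the clock an excitatory bundle of weight $2/\rho$ that arrives at $t'$. From each neuron of the input pools it receives an inhibitory comb from $I$ to $[t',t'+\Lambda]$, whose weight $O(M)$ suffices to cancel the whole excitatory bundle.

If some input is 1, then $X_v\le-1$ at all times. Otherwise $P_v-\theta\ge1$ on $[t'+R/6,t'+R]$, and $X_v\le-1$ outside $[t',t'+\Lambda]$. Thus the pool represents the NOR at time $t'$. This proves (a).

*Counting by shunting.* Consider a gate $[y_1+\dots+y_l\ge q]$. Each neuron of an auxiliary pool $C$ has $l$ branches that contribute 2 each. Combs from the pool for $y_i$ shunt the $i$-th branch throughout an interval $I^*$ of length $\tau_{ref}+2h+4\Lambda$. We choose the background term so that on $I^*$
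$$P_v-\theta=2\Big(q-\sum_iy_i\Big)-1 .$$
If $\sum y_i\ge q$, then $C$ is silent in $I^*$. Otherwise $C$ fires in the central part $I$ of $I^*$ of length $\tau_{ref}+2h$. We feed $C$ into a NOR gate with this interval $I$. Spikes of $C$ outside $I^*$ are too far from $I$ to affect the result. This proves (b).

*Counting by delays.* We first make every NOR neuron fire at most once. For this we add strong inhibitory bundles from the clock, which arrive at $t'+R/3$ and then every $R/2$ time units until $t'+\Lambda$. The neuron can now fire only in $[t',t'+R/2)$, and $\tau_{ref}\ge R/2$. Its potential on $[t'+R/6,t'+R/3]$ is unchanged.

Let $y_1,\dots,y_l$ be represented at time $t$. Put $\eta=c/k$, $H=2\Lambda+h$ and $A=\int\varepsilon^E$. We connect the neuron for each $y_i$ to one neuron $v$ by excitatory bundles of weight $4\eta/(MA)$, with delays $d_0+j\eta$ for $0\le j\le\lceil H/\eta\rceil$. Since $\varepsilon^E$ is Lipschitz, we have uniformly in $z$
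$$\eta\sum_{j\in\mathbf Z}\varepsilon^E(z-j\eta)=A+O(\eta).$$
Restricting $j$ to our range can only decrease this sum, and does not change it if $z\in[\Lambda,H]$. So for small $c$, each spike contributes at most $4+1/k$ at all times. Despite the failures it contributes at least $4-1/k$ throughout $[t+d_0+2\Lambda,\ t+d_0+2\Lambda+h]$.

Set $b_v=\theta-4q+2$. If $\sum y_i<q$, then $X_v\le-1$ at all times. Otherwise $P_v-\theta\ge1$ on the above interval, so $v$ fires, and all its spikes lie in a fixed interval of bounded length. Two NOR gates restore the representation. The $O(k)$ delays $d_0+j\eta$ are the same for all layers, and each layer needs $O(1)$ further delays. This proves (c). ∎

**Corollary 7:** *Consider networks of polynomial size and constant computation time in either of the following settings.*

*(i) $\delta>0$ is fixed, the failure probabilities are constant or drifting, and the weights are polynomially bounded.*

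*(ii) $\delta\ge0$, the weights are arbitrary, $D=(\log n)^{O(1)}$, and $\varepsilon^E,\varepsilon^I$ have different time constants.*

*Then point neurons compute exactly $AC^0$, and neurons with shunting inhibition compute exactly $TC^0$.*

**Proof:** By Theorems 1, 4 and 6 it only remains to show that networks with shunting inhibition stay within $TC^0$. Let no synapse fail, and let each neuron fire at those positive multiples of $h$ at which $X_v\ge0$. The state of a branch at such a time is a NOR of earlier spikes, and so is the absence of refractoriness. The potential is an affine function of spikes and branch states. Now apply (F1). ∎

**Corollary 8:** *Let $\varepsilon^E,\varepsilon^I$ have different time constants, and let $\lambda=1$ and $\tau_{ref}\ge R/2$. Consider, for large $n$, networks of point neurons with polynomial size and weights, at most $D(n)\ge\log n$ distinct delays, and drifting failure probabilities in $[0,\delta(n)]$. Let*
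$$\kappa=\min(D,\,1/\delta,\,n)+\log n .$$
*These networks compute in constant time exactly the class $\mathcal C(\kappa)$. The least time in which they compute parity is $\Theta(\log n/\log\kappa)$.*

**Proof:** For the limitations we may assume $T\le\log n$. If the minimum is $1/\delta$, use Theorem 1(b) and Corollary 3. If it is $D$, use Theorem 4 and Corollary 5. If it is $n$, use the proof of Corollary 7; the lower bound on the time is then trivial.

Conversely, parity has $k$-circuits of polynomial size and depth $O(\log n/\log k)$ for $2\le k\le n$. If $\kappa<2\log n$, we take $k=\lceil\log n\rceil$, expand the counting gates, and use Theorem 6(a). Otherwise we take for $k$ a small constant fraction of $\kappa$ and use Theorem 6(c), noting that the shapes are Lipschitz. In both cases $\mathcal C(k)=\mathcal C(\kappa)$. The depth is $o(\log n)$, so at most $D$ delays are used. ∎

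## 5 Conclusion

a) In the settings of Corollary 7, the two simulations of (Maass, 1996) reach exactly the classes that can be reached. Shunting inhibition turns majority from a function that needs exponential resources for constant time into an easy one.

b) Under the assumptions of Corollary 8, the number of inputs that point neurons can count in one step is polynomially related to $\kappa$. Many delays do not make up for unreliable synapses (Theorem 1), and infinitely precise weights do not make up for a lack of delays (Theorem 4). The latter applies in particular if delays can only be set to multiples of some $\eta$, since then at most $T/\eta$ of them matter.

c) Theorem 1(a) needs very little noise. The neurons in its proof are deterministic and update at multiples of $h$. Only a constant threshold offset for each neuron and a constant failure probability for each synapse are unknown.

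d) Theorem 4 needs some hypothesis on the shapes. If $\varepsilon^E$ stays at its maximum for a time $R$, then a single delay can replace the $O(k)$ delays in Theorem 6(c).

e) Our lower bounds concern networks that must work for all noise within the given bounds. They do not apply to a network that is tuned to one exactly known stochastic law. We have also not determined whether correlated firing failures alone, with perfect synapses and unrestricted delays, keep point neurons below $TC^0$.
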